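# The Power of Latent Sampling for Combinatorial Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent space methods for Neural Combinatorial Optimization look for good solutions by searching over the input of a decoder. The existing convergence theory does not say whether any latent space makes this search efficient, or how large that space should be. We answer both questions for the Metropolis chain underlying Latent Guided Sampling. For polynomially bounded integer costs and the best choice of latent model, the chain is polynomially equivalent to the class of black-box algorithms that observe no cost above that of their first solution. Iterations correspond to queries, and latent dimension corresponds to memory. The simulation needs only a diagonal Gaussian prior, a Gaussian random walk and a fixed temperature.

As a consequence, every linear problem with polynomially bounded integer weights, including the TSP and the CVRP, has a decoder that never reads the weights and leads the sampler to an exact optimum in polynomially many iterations. This decoder is efficient whenever the problem is solvable in polynomial time. For the planar TSP with $n$ cities and a budget of $\Lambda$ iterations, the optimal latent dimension of such a model is $\Theta(n\log n/\log\Lambda)$. Rapid mixing cannot explain these results: on the TSP, every such model whose target concentrates on optimal tours has worst-case relaxation time $n^{\Omega(n)}$.

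## 1. Introduction

Many Combinatorial Optimization (CO) problems, such as the Travelling Salesman Problem (TSP) and the Capacitated Vehicle Routing Problem (CVRP), are attacked in practice by randomized local search. The success of such a search depends on how solutions are represented. One branch of Neural Combinatorial Optimization (NCO) therefore learns the representation: a decoder turns a continuous latent vector into a feasible solution, and the search takes place in the latent space (Hottung et al., 2021; Chalumeau et al., 2023).

Latent Guided Sampling (LGS), due to Surendran, Fermanian and Le Corff (2026), makes this idea mathematically precise. It perturbs the latent vector, decodes a new solution, and accepts the pair according to the change in cost and in prior density. Its authors prove geometric convergence to a cost-weighted target, with an unspecified rate. They also report that latent search clearly improves on independent sampling, and that a very small latent dimension performs poorly.

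This leaves the premise of the approach unproved. Can a latent space turn a symmetric random walk into an efficient optimizer? For which problems, and in what dimension? The answer is not evident, since the sampler has no gradient, no cooling schedule and no record of past costs.

We obtain the following results.

- **A characterization.** Latent sampling is polynomially equivalent to a simple query model, which we call *censored programs* (Theorems 5.1 and 5.2). A latent space of dimension $d$ is worth $\Theta(d)$ words of memory.
- **Polynomial guarantees.** Every linear CO problem with polynomially bounded integer weights is solved exactly in polynomially many iterations, with one frozen model for all weights (Corollary 6.1). The computation can also be moved from the decoder into the chain, so that a decoder call performs only one step of a Turing machine (Corollary 6.2).
- **The optimal latent dimension.** For the planar TSP, we determine the trade-off between budget and dimension for instance-independent models, up to constant factors (Theorem 6.3).
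- **The mechanism.** The speed-up does not come from rapid mixing (Proposition 6.4). It can be lost entirely if the proposal is made reversible for the prior (Proposition 6.5).

The positive results concern the existence of decoders. We do not claim that current training procedures find them.

## 2. Related Work

**Guarantees for NCO.** The closest positive result we know is that of Caramanis et al. (2023). They construct solution generators on which policy gradient reaches near-optimal expected cost in polynomially many steps, although sampling from these generators may be hard. Awasthi et al. (2025) obtain polynomial sample complexity by repeatedly refitting a generator, under a learnability assumption. Both approaches update the model, whereas ours is frozen. Klemm et al. (2012) showed empirically that redundant encodings can help local search. We are not aware of an earlier characterization of latent Metropolis search, or of matching bounds on its dimension.

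**Metropolis algorithms and black-box complexity.** With their usual neighborhoods, simulated annealing fails on maximum matching (Sasaki and Hajek, 1988), and fixed-temperature Metropolis fails even on minimum spanning trees (Wegener, 2005). Corollary 6.2 solves both problems at a fixed temperature. Proposition 6.4 adapts the classical argument against small exact neighborhoods for the TSP (see Papadimitriou and Steiglitz, 1977).

Restricted query models were studied by Droste et al. (2006) and Doerr and Lengler (2015), and Cohen-Addad et al. (2025) optimize linear costs by comparisons. Recovering a linear cost from a few of its values is elementary. Our contribution is to show that a fixed reversible sampler can carry out such algorithms, and to identify which ones.

**Universality of fixed algorithms.** Feldman (2008) simulates query algorithms by mutation and selection, and Abbe and Sandon (2020) simulate learning algorithms by stochastic gradient descent. From Feldman we borrow the idea of storing an algorithm's state in the representation and letting selection answer its queries. From Bennett (1982) we borrow the idea of driving a diffusing particle through a computation by a weak energy gradient. In our setting the mutation operator cannot be designed, the chain is reversible, and it starts from the prior. Theorem 5.2 shows that this leads to a real restriction.

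## 3. Notation and Background

### 3.1. Notation

We write $|\cdot|$ for the Euclidean norm or the cardinality, $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. The symbols $c,c_0,c_1,\dots$ denote positive absolute constants.

### 3.2. Problem Setting

Let $\mathsf Y$ be a finite set of feasible solutions. Throughout, a cost is a function
$$C:\mathsf Y\to\{0,\dots,B\},\qquad B\ge1 .$$
A *problem* is a family $\mathcal C$ of costs, and one model must work for all of them. Anything the model knows about the instance is considered fixed. When $\mathcal C$ contains the costs of all instances, neither the prior nor the decoder sees the weights, and we call the model *instance-independent*. Upper bounds for these models hold a fortiori for instance-conditioned ones.

### 3.3. Latent Sampling

A *latent model* consists of a probability density $p(z)$ on $\mathbb R^d$ and a decoder $p(y\mid z)$. It is *Gaussian* if its prior is Gaussian with diagonal covariance.

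Fix $\sigma>0$ and $\lambda\ge0$. The chain starts from $Z_0\sim p$ and $Y_0\sim p(\cdot\mid Z_0)$. At iteration $m\ge1$ it draws
$$\tilde Z_m=Z_{m-1}+\sigma\xi_m,\qquad \xi_m\sim\mathcal N(0,I_d),\qquad \tilde Y_m\sim p(\cdot\mid\tilde Z_m).$$
It accepts this pair with probability
$$1\wedge\frac{p(\tilde Z_m)}{p(Z_{m-1})}\,e^{-\lambda(C(\tilde Y_m)-C(Y_{m-1}))},\tag{1}$$
and otherwise keeps the current pair. Its kernel $P$ is reversible for
$$\pi_C(z,y)\propto p(z)\,p(y\mid z)\,e^{-\lambda C(y)}$$
(Surendran et al., 2026, Proposition C.1). With $\tilde Y_0=Y_0$, the best cost found in $M\ge1$ iterations is $C_M^*=\min_{0\le m\le M}C(\tilde Y_m)$.

This is LGS with one particle, for which the interaction term and the gradient update both vanish. Running $K$ independent copies gives the variant called Parallel MCMC in that paper. We call $KM$ the *budget*.

## 4. Latent Spaces as Programs

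### 4.1. Censored Programs

**Definition 4.1.** A *$(T,S,N)$-program* consists of an *anchor* $y^\circ\in\mathsf Y$ and, for $0\le i<T$, maps
$$Q_i:\mathsf M\to\mathsf Y,\qquad F_i:\mathsf M\times\{0,\dots,B\}\to\mathsf M,\qquad \mathsf M=\{0,\dots,N-1\}^S .$$
Its memory starts at $0$. At step $i$, with memory $a$, it queries $y=Q_i(a)$ and updates the memory to $F_i(a,G(y)_+)$. Here
$$G(y)=C(y^\circ)-C(y)$$
is the *gain* of $y$. The value $\mathrm{val}(\Pi,C)$ of a program $\Pi$ is the least cost among its anchor and its queries. A *randomized program* is a distribution on the finite set of $(T,S,N)$-programs.

A program is thus an arbitrary black-box algorithm with $T$ queries and $S$ words of memory, subject to one restriction: all solutions that are no better than the anchor look alike.

### 4.2. Model

We now build a latent model that runs such programs. Let $T,S\ge1$, $N\ge B+1$ and $\sigma=1$.

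**Tests.** A *test* is a pair $(y,j)\in\mathsf Y\times\{1,\dots,B\}$. It is *open* if $G(y)=j$ and *closed* if $G(y)<j$. We first rewrite a program so that it performs only open and closed tests.

Append a word $g$ to the memory, initially $0$. Replace step $i$ by $B$ *phases*, indexed by $j=B,\dots,1$.

- If $g=0$, the phase tests $(Q_i(a),j)$, and sets $g=j$ if this test is open.
- If $g\ne0$, it performs the closed test $(y^\circ,1)$.
- The last of these phases then replaces $(a,g)$ by $(F_i(a,g\wedge B),0)$.

This gives $H=TB$ phases on the state set $\mathsf A=\{0,\dots,N-1\}^{S+1}$. In phase $k\in\{0,\dots,H-1\}$ and state $a\in\mathsf A$, the program performs a test $\chi_k(a)$. It then moves to a state $f_k(a,e)$, where $e=1$ if the test is open and $e=0$ otherwise.

Write $a_k,e_k$ for the states and outcomes of the run on $C$, and set $a_{-1}=a_0=0$. Since $j$ decreases, every test in this run is open or closed. Every query of positive gain occurs in an open test.

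**Seeds.** A *seed* $\omega=(\Pi,\chi^\circ)$ is a program together with one further test, called the *carrier*. The seed is *valid* for $C$ if the carrier is open. Fix a distribution on seeds, and let $q$ be its least nonzero probability.

**Parameters.** Set
$$d=2S+5,\qquad J=c_1\lceil d+\log(TN)\rceil,\qquad L=7JNd,$$
$$\Delta=\frac1{4HL},\qquad \eta=\frac{\Delta}{6B},\qquad \rho=\frac{c_2}{H},\qquad M=\Big\lceil\frac{c_3HL}{\rho\eta}\Big\rceil .$$
The integer $c_1\ge4$, the constants $c_2\le1/2$ and $c_3\ge1$, and the value of $\lambda$ are fixed in Appendix A.

**Prior.** A latent vector is $z=(s,b,u)$, where $s,b\in\mathbb R$ and $u=(t,w_0,w_1)\in\mathbb R\times\mathbb R^{S+1}\times\mathbb R^{S+1}$. We call $b$ the *battery*, $t$ the *clock*, and $w_0,w_1$ the *registers*. Register indices are read modulo $2$. Under the prior, independently,
$$s\sim\mathcal N(0,\varsigma^2),\qquad b\sim\mathcal N\Big(0,\frac1{2\lambda B}\Big),\qquad u\sim\mathcal N\Big(u^*,\frac{I}{400d}\Big),$$
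where $\varsigma=200MJ/q$ and $u^*=(-1,0,0)$. Partition the $s$-axis into intervals $I_\omega$ whose prior masses are the seed probabilities.

**Decoder.** A state $a\in\mathsf A$ is stored as the point $\hat a=5Ja$. Let $r(\tau)=J+(L-J-\tau)_+$. For a phase $k$, a state $a$ and $e\in\{0,1\}$, let $R(k,a,e)$ be the set of $u$ for which $\tau=t-kL$ lies in $[0,L)$ and
$$|w_k-\hat a|\le J,\qquad |w_{k+1}-\widehat{f_k(a,e)}|\le r(\tau),\qquad \operatorname{dist}(w_{k+1},5J\mathbb Z^{S+1})\le J\ \text{ if }\tau<J.\tag{2}$$
As the clock advances, one register holds the current state while the other is funneled toward the next state.

Define the *level* of $(u,e)$, and a battery window for $1\le j\le B$, by
$$\ell=\lfloor t\rfloor+(k+e)L+1\in\{1,\dots,2HL\},\qquad W(j,\ell)=\sqrt{(j-\ell\Delta)/B}+[0,\eta].$$
Levels order the triples $(k,e,\lfloor t\rfloor)$ lexicographically.

> **Algorithm 1: the decoder at $z=(s,b,u)$.**
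> Read the seed from $s$, the phase $k=\lfloor t/L\rfloor$ from the clock, and the state $a$ by rounding $w_k/(5J)$. If $k$ or $a$ is out of range, use case 3. Otherwise choose among the following mutually exclusive cases.
>
> 1. Write $\chi_k(a)=(y,j)$. If $u\in R(k,a,1)$ and $b\in W(j,\ell(u,1))$, output $y$ with probability $1/2$.
> 2. Write $\chi^\circ=(y,j)$. If $u\in R(k,a,0)$ and $b\in W(j,\ell(u,0))$, output $y$ with probability $\rho$.
> 3. With the remaining probability, output the anchor.

The model does not depend on $C$.

### 4.3. Inference

For large $\lambda$, rule (1) essentially accepts the moves that decrease the *energy*
$$E(z,y)=Bb^2-G(y).$$
The prior therefore lets the chain store an improvement in cost in the battery, and spend it later to return to a worse solution.

An open test has energy about $-\ell\Delta$, whatever its solution, so the chain is pushed toward higher levels. Closed tests and the anchor have nonnegative energy and act as walls. The chain follows branch $e=1$ when that branch is open. Otherwise it takes the slower branch $e=0$, which the carrier keeps open.

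## 5. Theoretical Results

### 5.1. From Programs to Latent Models

**Theorem 5.1.** *Let $\Pi$ be a randomized $(T,S,N)$-program with $N\ge B+1$. There are a Gaussian latent model of dimension $2S+5$, an inverse temperature $\lambda\le(2TSN)^c$, and*
$$M\le c\,T^3B^4N^2S^2\big(S+\log(TN)\big)^2$$
*such that the chain with $\sigma=1$ satisfies, for every cost $C$ and every $v$,*
$$\mathbb P(C_M^*\le v)\ge\frac{\mathbb P(\mathrm{val}(\Pi,C)\le v)}{2TB}.$$
*Once the seed has been read, a decoder call takes $O(S)$ arithmetic operations and at most three evaluations of the maps $Q_i,F_i$.*

The proof is in Appendix A. The factor $2TB$ is the price of guessing the carrier, and independent chains compensate for it. The decoder can also be made strictly positive, as assumed by Surendran et al. (2026).

### 5.2. From Latent Models to Programs

**Theorem 5.2.** *Consider any latent model of dimension $d$, with any $\sigma>0$ and $\lambda\ge0$. For $M\ge1$ and $\varepsilon\in(0,1)$, let $N=B+\lceil6M^4d/\varepsilon^2\rceil$. There is a randomized $(M,d+2,N)$-program $\Pi$ such that, for every cost $C$ and every $v$,*
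$$\mathbb P(\mathrm{val}(\Pi,C)\le v)\ge\frac{\mathbb P(C_M^*\le v)-\varepsilon}{M}.$$

The proof is in Appendix B. It requires no regularity of the prior or the decoder. Although the chain may climb above its initial cost, reversibility shows that climbing is worth no more than restarting.

The two theorems give the characterization.

**Corollary 5.3.** *Consider problems $\mathcal C_n$ with $B\le\mathrm{poly}(n)$, a target value for each cost, and integers $1\le d_n\le\mathrm{poly}(n)$. The following are equivalent.*

1. *Some latent model of dimension $O(d_n)$ reaches the target of each cost with probability at least $1/2$, within a polynomial budget.*
2. *Some Gaussian latent model of dimension $O(d_n)$ does so.*
3. *Some randomized program with polynomially many steps and $O(d_n\log n)$ bits of memory reaches the target of each cost with probability at least $1/\mathrm{poly}(n)$.*

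*Proof.* Theorem 5.1 and independent repetition give (3)⇒(2), and (2)⇒(1) is immediate. Under (1), a single chain succeeds with probability at least $1/(2K)$. Theorem 5.2 with $\varepsilon=1/(4K)$ then gives (3). ∎

**Censoring is a real restriction.** For $x,y\in\{0,1\}^n$, set $C_x(x)=0$. For $y\neq x$, let $C_x(y)$ be one plus the length of the common prefix of $x$ and $y$. An unrestricted algorithm finds $x$ in $n+1$ queries.

Now fix a program and draw $x$ uniformly. With probability $2^{-i}$, $x$ first differs from the anchor at position $i$. Given this event, all answers are determined until $x$ is queried, which therefore happens with probability at most $T2^{i-n}$. The success probability is thus at most $(nT+1)2^{-n}$. By Theorem 5.2, every latent model needs a budget of at least $2^{n/2}/(2\sqrt n)$ to succeed with probability $1/2$.

## 6. Applications

The proofs for this section are in Appendix C.

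### 6.1. Linear Problems

**Corollary 6.1.** *Let $|\mathcal C|\ge2$, and let $D$ be the dimension of the span of $\mathcal C$ and the constant functions. For $N\ge B+1$, put $S=D\wedge\lceil\log_N|\mathcal C|\rceil$. There is a Gaussian latent model of dimension $2S+5$ for which*
$$K=\lceil4D^2B\log(1/\delta)\rceil\quad\text{chains of length}\quad M\le\mathrm{poly}(D,B)\,N^2\log^2N$$
*find an exact minimizer of any given $C\in\mathcal C$ with probability at least $1-\delta$.*

For the TSP with weights in $\{0,\dots,U\}$, we have $D\le n^2$ and $B=nU$. Taking $N=B+1$ gives a budget of $\mathrm{poly}(n,U)$. The same holds for the CVRP with given demands and capacity, for Max-Cut and for quadratic assignment.

For NP-hard problems this decoder is expensive to evaluate, as are the generators of Caramanis et al. (2023). The next result transfers that work to the chain.

**Corollary 6.2.** *Let $\mathsf Y\subset\{0,1\}^n$ have a polynomial-time membership test, and let $\mathcal C$ consist of the linear costs with weights in $\{0,\dots,U\}$. Suppose that a deterministic Turing machine minimizes linear functions with $O(n\log(2nU))$-bit integer coefficients over $\mathsf Y$, in time $T_0$ and space $S_0$.*

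*Then there is a Gaussian latent model whose dimension and number of operations per decoder call are $\mathrm{poly}(n,U,S_0)$. It finds a minimizer of any given $C\in\mathcal C$ with probability at least $1/2$, within a budget of $T_0^3\,\mathrm{poly}(n,U,S_0)$.*

For minimum-weight perfect matching (Edmonds, 1965) and minimum spanning trees, all resources are therefore polynomial in $n$ and $U$. The TSP on $n$ cities has a $2^{O(n)}$-time, polynomial-space algorithm (Gurevich and Shelah, 1987; Björklund and Husfeldt, 2008). With polynomially bounded weights, an efficient instance-independent decoder thus solves it in $2^{O(n)}$ iterations. Independent sampling from any instance-independent model needs $\Omega((n-1)!)$ draws on some instance.

### 6.2. Latent Dimension of the Planar TSP

Let the $n$ cities lie in $\{1,\dots,n\}^2$, with Euclidean distances rounded up to integers. Optimal tours have length $O(n^{3/2})$ (Few, 1955), and every tour has length at most $2n^2$.

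**Theorem 6.3.** *There is a constant $c_0$ with the following property. Fix $\kappa\in(0,1/2)$, let $n$ be sufficiently large, and let $n^{c_0}\le\Lambda\le e^n$.*

1. *Some instance-independent Gaussian model of dimension at most $c\,n\log n/\log\Lambda$ solves each instance exactly with probability at least $1/2$, within budget $\Lambda$.*
2. *Draw the cities independently and uniformly. If an instance-independent model finds a tour of length at most $n^{2-\kappa}$ with probability at least $1/2$ within budget $\Lambda$, then*
$$d\ge\frac{\kappa\,n\log n}{7\log\Lambda}.$$

At polynomial budgets, dimension $O(n)$ thus suffices for exact optimality. Dimension $o(n)$ does not even improve on an arbitrary tour by a polynomial factor.

### 6.3. Why the Search Works

The first result shows that a spectral gap bound could not have given Corollary 6.1.

**Proposition 6.4.** *Consider the TSP on $n=3k$ cities, with $k\ge3$ odd and weights in $\{0,\dots,2n+1\}$. Fix an instance-independent model, $\sigma$ and $\lambda$. Suppose that $\pi_C$ gives mass at least $1/2$ to optimal tours on every instance. Then, on some instance, the spectral gap of $P$ is at most*
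$$\frac{k+1}{(k-1)!}+\frac{16}{(n-1)!}=n^{-\Omega(n)}.$$

The second shows that the prior ratio in (1) is essential. It applies to classical Metropolis with a symmetric proposal and a uniform start. It also applies to latent chains with preconditioned Crank–Nicolson proposals (Cotter et al., 2013).

**Proposition 6.5.** *Consider a chain on any state space, each state carrying a solution. Suppose that its proposal kernel is reversible for its initial law $\mu$, and that it accepts with probability $1\wedge e^{-\lambda(C(\tilde y)-C(y))}$. Then*
$$\mathbb P(C_M^*\le v)\le e\,(M+1)M^B\,\mu(C\le v).$$

For example, let $\mathsf Y=\{0,\dots,2^n\}$ and hide a number $x<2^n$. Let $C_x(y)$ equal $0$, $1$ or $2$ according as $y=x$, $y<x$ or $y>x$. Binary search with anchor $2^n$ is a censored program, so Theorem 5.1 finds $x$ within a polynomial budget. Every sampler covered by Proposition 6.5 needs a budget of at least $2^{n/3}/3$ for some $x$.

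## 7. Conclusion

We have characterized latent Metropolis search up to polynomial factors in time and constant factors in dimension. It can run any censored black-box algorithm, using the latent vector as memory, and it can do essentially nothing more.

The analysis concerns integer costs, frozen decoders and independent chains, and we have not optimized its polynomial factors. It would be interesting to know whether interaction or test-time parameter updates remove the censoring. Training is a second open direction. Algorithm 1 outputs the anchor outside a set of prior mass at most $2e^{-\lambda/2}$. A loss that averages over prior samples therefore barely registers the structure that makes the search succeed.

## References

- Abbe, E. and Sandon, C. On the universality of deep learning. *NeurIPS*, 2020.
- Awasthi, P., Gollapudi, S., Kumar, R., and Munagala, K. Sample-efficient optimization over generative priors via coarse learnability. arXiv:2503.06917, 2025.
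- Bennett, C. H. The thermodynamics of computation: a review. *Int. J. Theor. Phys.*, 21, 1982.
- Björklund, A. and Husfeldt, T. Exact algorithms for exact satisfiability and number of perfect matchings. *Algorithmica*, 52, 2008.
- Boccara, G. Nombre de représentations d'une permutation comme produit de deux cycles de longueurs données. *Discrete Math.*, 29, 1980.
- Caramanis, C., Fotakis, D., Kalavasis, A., Kontonis, V., and Tzamos, C. Optimizing solution-samplers for combinatorial problems: the landscape of policy-gradient methods. *NeurIPS*, 2023.
- Chalumeau, F. et al. Combinatorial optimization with policy adaptation using latent space search. *NeurIPS*, 2023.
- Cohen-Addad, V. et al. Combinatorial optimization using comparison oracles. arXiv:2511.15142, 2025.
- Cotter, S., Roberts, G., Stuart, A., and White, D. MCMC methods for functions: modifying old algorithms to make them faster. *Statist. Sci.*, 28, 2013.
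- Doerr, C. and Lengler, J. Introducing elitist black-box models. arXiv:1508.06802, 2015.
- Droste, S., Jansen, T., and Wegener, I. Upper and lower bounds for randomized search heuristics in black-box optimization. *Theory Comput. Syst.*, 39, 2006.
- Edmonds, J. Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Nat. Bur. Standards B*, 69, 1965.
- Feldman, V. Evolvability from learning algorithms. *STOC*, 2008.
- Few, L. The shortest path and the shortest road through $n$ points. *Mathematika*, 2, 1955.
- Gurevich, Y. and Shelah, S. Expected computation time for Hamiltonian path problem. *SIAM J. Comput.*, 16, 1987.
- Hottung, A., Bhandari, B., and Tierney, K. Learning a latent search space for routing problems using variational autoencoders. *ICLR*, 2021.
- Klemm, K., Mehta, A., and Stadler, P. F. Landscape encodings enhance optimization. *PLoS ONE*, 7, 2012.
- Papadimitriou, C. H. and Steiglitz, K. On the complexity of local search for the traveling salesman problem. *SIAM J. Comput.*, 6, 1977.
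- Sasaki, G. H. and Hajek, B. The time complexity of maximum matching by simulated annealing. *J. ACM*, 35, 1988.
- Surendran, S., Fermanian, A., and Le Corff, S. Latent guided sampling for combinatorial optimization. *ICML*, 2026. arXiv:2506.03672.
- Wegener, I. Simulated annealing beats Metropolis in combinatorial optimization. *ICALP*, 2005.

## Appendix A. Proof of Theorem 5.1

Consider the model of Section 4.2, and set
$$h=(100M)^{-2},\qquad \Psi=1+200d\,(H+6)^2L^2,\qquad \lambda=\frac2h\big(\Psi+\log(100M)\big).$$
Note that $h\le\Delta$ and $\lambda h\ge100$.

**Proposition A.1.** *Fix a cost $C$ and a seed $\omega=(\Pi,\chi^\circ)$ of positive probability. Condition on the initial $s$-coordinate lying in $I_\omega$. Then $Y_0=y^\circ$ with probability at least $0.99$. If $\omega$ is valid, then $C_M^*\le\mathrm{val}(\Pi,C)$ with probability at least $0.9$.*

We prove this in A.1–A.5, where all probabilities are conditional on $\omega$.

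### A.1. Initialization

Write $Z_0=(s_0,b_0,u_0)$. Each of the following events has probability at least $0.99$:

1. $Bb_0^2\le h/2$.
2. $|u_0-u^*|\le1/2$.
3. The interval $[s_0-MJ,s_0+MJ]$ lies in $I_\omega$, and the log prior density of $s$ varies by at most $1$ on it.

The first two claims follow from Markov's inequality. For the third, let $x=s_0/\varsigma$ and note that $MJ/\varsigma=q/200$. The points of $I_\omega/\varsigma$ within $q/200$ of an endpoint have standard Gaussian mass at most $q/200$. So does the set $\{|x|>99/q\}$. Outside these two sets, the variation is at most $(q/100)(|x|+1)\le1$. Since $I_\omega$ has mass at least $q$, the claim follows.

Every battery window has $Bb^2\ge1/2$, so event 1 implies $Y_0=y^\circ$. From now on, assume that all three events hold and that $\omega$ is valid.

### A.2. The Decoder Reads the Right State

A proposal has *type* $(k,a,1)$ or $(k,a,0)$ if it comes from case 1 or case 2 of Algorithm 1, respectively. Otherwise it is a *default* proposal. An accepted state keeps the type and level of its proposal.

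A proposal is *short* if its increment in $(s,u)$ has norm at most $J$. As long as all proposals are short, the decoder reads the seed $\omega$ throughout the first $M$ iterations.

A state is *correct* if it has type $(k,a_k,e_k)$ and, in case $\tau<J$, satisfies $|w_{k+1}-\hat a_{k-1}|\le J$. We also call the initial state correct, and give it phase $-1$, level $0$ and $\tau=t+L\ge L-J$. Every correct state in phase $k$ satisfies
$$|w_k-\hat a_k|\le J,\qquad |w_{k+1}-\hat a_{k+1}|\le J\ \text{ if }\tau\ge L-J,\qquad |w_{k-1}-\hat a_{k-1}|\le J\ \text{ if }\tau<J.\tag{3}$$

For $\tau<J$ we have $r(\tau)\ge L-J\ge J+5JN\sqrt d$. This gives the following fact.

**(F)** If $\tau<J$ and $w_{k+1}$ is within $J$ of $\hat a'$ for some $a'\in\mathsf A$, then the last two conditions of (2) hold for both values of $e$.

**Lemma A.2.** *From a correct state in phase $k$, every short non-default proposal has type $(k',a_{k'},e)$ with $|k'-k|\le1$. If $e=e_{k'}$ and its level is at least the current level, then the proposal is correct.*

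*Proof.* We have $|k'-k|\le1$ because $J<L$. The case $k'=k+1$ requires $\tau\ge L-J$, and the case $k'=k-1$ requires $\tau<J$. By (3), the proposed register $\tilde w_{k'}$ is in every case within $2J$ of $\hat a_{k'}$. The lattice spacing is $5J$, so the decoder reads $a_{k'}$.

For the second claim, the condition on levels gives $k'\ge k$. Suppose that the proposal has $\tilde\tau<J$. If $k'=k$, then $\lfloor\tau\rfloor\le\lfloor\tilde\tau\rfloor$, so $\tau<J$. For either value of $k'$, (3) therefore gives $|w_{k'+1}-\hat a_{k'-1}|\le J$.

The proposed value of this register is within $2J$ of $\hat a_{k'-1}$. By (2), it is also within $J$ of the lattice. Hence it is within $J$ of $\hat a_{k'-1}$. ∎

### A.3. Which Proposals Are Accepted

Correct states and their short proposals satisfy $|u-u^*|\le(H+6)L$. The acceptance probability is therefore
$$1\wedge\exp\big(-\lambda(\tilde E-E)+\psi\big),\qquad |\psi|\le\Psi .$$
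A proposal that lowers the energy by at least $h/2$ is always accepted. We call a proposal *uphill* if it raises the energy by at least $h/2$. It is then accepted with probability at most $1/(100M)$.

For $b\in W(j,\ell)$ we have $0\le Bb^2-(j-\ell\Delta)\le3B\eta=\Delta/2$. Since costs are integers and $\ell\Delta\le1/2$, a proposal has energy
$$\tilde E\in[-\ell\Delta,\,-\ell\Delta+\Delta/2]\ \text{ for an open test},\qquad \tilde E\ge\tfrac12\ \text{ for a closed test}.$$
A default proposal has $\tilde E=B\tilde b^2$. The initial energy lies in $[0,h/2]$, and every other correct state comes from an open test. Short proposals from a correct state therefore behave as follows.

- Open tests of higher level are accepted.
- Open tests of lower level and closed tests are uphill.
- Default proposals with $B\tilde b^2\ge h$ are uphill.

Now consider a type $(k',a_{k'},e)$ with $e\ne e_{k'}$. If $e=1$, its test is closed. If $e=0$ and $k'\le k$, its level is lower than the current one. The only remaining case is a short proposal of type $(k+1,a_{k+1},0)$ when $e_{k+1}=1$. We call this a *slip*.

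Let $\zeta$ be the first iteration at which one of the following occurs:

- (i) the proposal is not short;
- (ii) $B\tilde b^2<h$;
- (iii) a short uphill proposal is accepted;
- (iv) the proposal is a slip.

By Lemma A.2, all states before $\zeta$ are correct, their levels never decrease, and no phase is skipped.

### A.4. Progress

The battery of a correct state satisfies $|b|\le2$, and all windows lie in $[0,2]$. The proposed battery thus falls in any given window with probability between $c_4\eta$ and $\eta$. It is independent of the increment in $(s,u)$.

**Lemma A.3.** *From a correct state in phase $k<H-1$, the chain moves by a short proposal to a correct state of higher level with probability at least $c_5\rho\eta$.*

*Proof.* Require the increment of $s$ to lie in $[-1,1]$ and that of $t$ to lie in $[2,3]$. The new phase $k'$ is nonnegative and equals $k$ or $k+1$. To obtain a correct position in $R(k',a_{k'},e_{k'})$, the following conditions suffice.

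- The register $\tilde w_{k'}$ is within $J$ of $\hat a_{k'}$.
- If $\tilde\tau<J$, the other register is within $J$ of $\hat a_{k'-1}$. This is enough by (F).
- If $\tilde\tau\ge J$, in which case $k'=k$, the other register is within $r(\tilde\tau)$ of $\hat a_{k+1}$.

Each register must thus land in a ball of some radius $R\ge J\ge4d$. By (2), (3) and the fact that $r$ is $1$-Lipschitz, it starts within $R+3$ of the center of that ball.

With probability bounded below by an absolute constant, its increment has a component in $[4,5]$ toward the center and an orthogonal part of squared norm at most $2d$. If the register is at the center, any direction may be used. Its new squared distance to the center is then at most $(R-1)^2+2d\le R^2$.

The increment in $(s,u)$ has squared norm at most $60+4d\le J^2$, so the proposal is short. The battery falls in the required window with probability at least $c_4\eta$, and the decoder selects the required case with probability at least $\rho$. The resulting proposal has higher level and is accepted by A.3. ∎

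### A.5. Proof of Proposition A.1

Take $c_2=c_4/200$ and $c_3=200/c_5$. Then choose $c_1$ so large that
$$\mathbb P(|\xi|>J)\le2^{d/2}e^{-J^2/4}\le\frac1{100M}.$$
This is possible because $M=O(T^3B^4N^2d^2J^2)$ and $B<N$.

Each of (i), (ii) and (iii) now has probability at most $1/(100M)$ per iteration up to $\zeta$. For (ii), use $\mathbb P(B\tilde b^2<h)\le\sqrt h$.

To bound slips, consider a correct state in phase $k$ with $e_{k+1}=1$. A short proposal landing in $R(k+1,a_{k+1},0)$ has $\tilde\tau<J$. As in Lemma A.2, it also has $|\tilde w_k-\hat a_k|\le J$. By (F), it therefore lies in $R(k+1,a_{k+1},1)$ as well.

Given such an increment in $(s,u)$, a slip has probability at most $\rho\eta$. An accepted correct entry into phase $k+1$ has probability at least $c_4\eta/2$. Up to time $\zeta$, there are at most $H$ entries into a new phase. Summing over iterations gives
$$\mathbb P(\zeta\le M\text{ and iteration }\zeta\text{ is a slip})\le\frac{2\rho}{c_4}\,H=0.01 .$$
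Altogether, $\mathbb P(\zeta\le M)\le0.04$.

The level can increase at most $2HL$ times. By Lemma A.3, the expected number of iterations $m\le M\wedge\zeta$ that start in a phase below $H-1$ is at most $2HL/(c_5\rho\eta)\le M/100$. Hence the probability that $\zeta>M$ and the last phase is not reached is at most $0.01$.

Including the three events of A.1, the chain visits a correct state in every phase with probability at least $0.92$. In a phase with $e_k=1$, this state holds the solution of the test $\chi_k(a_k)$. The chain therefore visits the anchor and every query of positive gain. ∎

### A.6. Conclusion of the Proof

Draw a seed as follows. First draw $\Pi$. Then choose the carrier $(y,j)$, where $y$ is the query at a uniformly chosen step of the run in which all answers are $0$, and $j$ is uniform on $\{1,\dots,B\}$.

Fix $\Pi$ and $C$. If no query has positive gain, then $\mathrm{val}(\Pi,C)=C(y^\circ)$, and the first assertion of Proposition A.1 applies. Otherwise, the first query of positive gain belongs to the all-zero run, so the seed is valid with probability at least $1/(TB)$. In both cases,
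$$\mathbb P\big(C_M^*\le\mathrm{val}(\Pi,C)\mid\Pi\big)\ge\frac{0.9}{TB}.$$
The bounds on $M$, $\lambda$ and the cost of a decoder call follow from their definitions.

To make the decoder positive, mix it with any positive distribution on $\mathsf Y$, with weight $1/(10(M+1))$. Conditionally on the seed, this changes the run with probability at most $0.1$. The constant $0.9$ becomes $0.8$, which still suffices. ∎

## Appendix B. Proof of Theorem 5.2

### B.1. Restarting at the Last Maximum

Write $X_m=(Z_m,Y_m)$, let $\mu$ be the law of $X_0$, and set $C(x)=C(y)$ for $x=(z,y)$. Reversibility for $\pi_C\propto e^{-\lambda C}\mu$ gives
$$\mu(\mathrm dx)P^m(x,\mathrm dx')=e^{\lambda(C(x)-C(x'))}\,\mu(\mathrm dx')P^m(x',\mathrm dx).$$
Hence, for every measurable $f\ge0$,
$$\mathbb E\big[f(X_m)\mathbf 1\{C(Y_m)\ge C(Y_0)\}\big]\le\mu(f).\tag{4}$$

Let $A_v$ be the event that, for some $0\le i\le M$,
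$$C(\tilde Y_i)\le v\qquad\text{and}\qquad C(Y_j)<C(Y_0)\ \text{ for all }0<j<i.$$

Suppose that $C(\tilde Y_i)\le v$ for some $i\le M$. If $i=0$, put $m=0$. Otherwise, let $m$ be the *last* index in $\{0,\dots,i-1\}$ that maximizes $C(Y_m)$. Then $C(Y_m)\ge C(Y_0)$, and the chain restarted at time $m$ satisfies $A_v$.

Take a union bound over the $M$ possible values of $m$. For each fixed $m$, apply the Markov property and (4) with $f(x)=\mathbb P_x(A_v)$. This yields
$$\mathbb P(C_M^*\le v)\le M\,\mathbb P(A_v).\tag{5}$$

### B.2. Bounding the Memory

Let $\delta=\sigma\varepsilon/(M^2\sqrt d)$, and let $[z]$ be a nearest point to $z$ in $Z_0+\delta\mathbb Z^d$. The *rounded chain* proposes $[Z_{m-1}]+\sigma\xi_m$ and uses the same acceptance formula (1).

From a common state, the two proposals differ in total variation by at most $|z-[z]|/(2\sigma)\le\varepsilon/(4M^2)$. The two chains, including their proposals, can therefore be coupled to agree for $M$ iterations, except with probability $\varepsilon/(4M)$.

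By Chebyshev's inequality, all coordinates of $\xi_1,\dots,\xi_M$ are at most $2M\sqrt{d/\varepsilon}$ in absolute value, except with probability $\varepsilon/(4M)$. On this event, whichever moves are accepted, the integer vectors $([Z_m]-Z_0)/\delta$ have coordinates bounded in absolute value by $3M^4d/\varepsilon^2$.

We now define $\Pi$. Draw in advance $Z_0$, $Y_0$, all the $\xi_m$, and the uniform variables used for decoding and acceptance. These determine a deterministic program. If some coordinate of the $\xi_m$ exceeds the bound above, choose this program arbitrarily. Otherwise its anchor is $Y_0$, and its memory holds:

- the time $i$ of the last accepted move;
- the vector $\nu=([Z_{i-1}]-Z_0)/\delta$, stored modulo $N$;
- the gain of the current solution.

All three are initially zero, and they fit in $d+2$ words. With $\xi_0=0$, they determine the current latent vector $Z_0+\delta\nu+\sigma\xi_i$, and hence the next proposal.

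The program queries the proposed solution. If the answer is $0$, it rejects. Otherwise it knows the cost difference exactly and applies (1).

Suppose that the rounded chain satisfies $A_v$. Before the successful iteration, that chain accepts no proposal of nonpositive gain. The program therefore follows it and also attains a value of at most $v$. With (5), we conclude that
$$\mathbb P(\mathrm{val}(\Pi,C)\le v)\ge\frac{\mathbb P(C_M^*\le v)}{M}-\frac{\varepsilon}{2M}.$$
The law of $\Pi$ depends on neither $C$ nor $v$. ∎

## Appendix C. Proofs for Section 6

### C.1. Proof of Corollary 6.1

Let $V$ be the span of $\mathcal C$ and the constants. Choose $y^1,\dots,y^D$ such that every function in $V$ is determined by its values at these points. The program takes one of them uniformly at random as its anchor, and queries all of them.

With probability at least $1/D$, the anchor is a most expensive one. The answers are then the exact values of $G\in V$, so they determine $G$. A final query maximizes $G$.

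The answers fit in $D$ words. Alternatively, for each anchor and each step, at most $|\mathcal C|$ answer sequences can occur, and it suffices to store an index of the current sequence. Thus $S$ words suffice.

By Theorem 5.1 with $T=D+1$, each chain succeeds with probability at least $1/(2D(D+1)B)\ge1/(4D^2B)$. ∎

### C.2. Proof of Corollary 6.2

Take $B=nU$ and $N=B+1$. We may assume $|\mathsf Y|\ge2$. Let $y^1,\dots,y^D$ be an affine basis of $\mathsf Y$, so that $D\le n+1$. Choose an invertible $(D-1)\times(D-1)$ submatrix $A$ of the matrix with rows $y^i-y^1$, $i\ge2$. Let $\beta$ be the vector
$$|\det A|\,A^{-1}\big(C(y^i)-C(y^1)\big)_{i\ge2},$$
padded with zeros in the remaining coordinates. By Cramer's rule, its entries are integers of $O(n\log(2nU))$ bits. For every $y\in\mathsf Y$,
$$\beta\cdot(y-y^1)=|\det A|\,\big(C(y)-C(y^1)\big).$$

The program first queries the basis as in C.1, and computes $\beta$ from the answers. It then runs the Turing machine on $\beta$, one transition per step, querying the anchor in the meantime. Finally it queries the output, replaced by the anchor if it fails the membership test.

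The memory size and the cost of one step are $\mathrm{poly}(n,U,S_0)$, and $T=T_0+O(n)$. A halting computation repeats no configuration, so we may assume $\log T_0\le\mathrm{poly}(n,U,S_0)$.

Draw the carrier uniformly from $\{y^1,\dots,y^D\}\times\{1,\dots,B\}$. There are only $D^2B$ seeds, so the seed can be read efficiently. If the anchor is a most expensive basis element, then either $C$ is constant or some carrier is open. By Proposition A.1, each chain of length $M\le T_0^3\,\mathrm{poly}(n,U,S_0)$ succeeds with probability at least $0.9/(D^2B)$. Independent repetition completes the proof. ∎

### C.3. Proof of Theorem 6.3

**Upper bound.** Here $|\mathcal C|\le n^{2n}$, $D\le n^2$ and $B=2n^2$. Apply Corollary 6.1 with $N=\lfloor\Lambda^{1/4}\rfloor$, which exceeds $B$ when $c_0$ is large. Since $\log\Lambda\le n$, the dimension is $O(n\log n/\log\Lambda)$ and the budget is at most $\mathrm{poly}(n)\Lambda^{1/2}$. This is at most $\Lambda$ when $c_0$ is large.

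**Lower bound.** Let $v=n^{2-\kappa}$ and $\theta=n^{\kappa-1}\le1$. We have
$$\sum_{x\in\mathbb Z^2}e^{-\theta|x|}\le\Big(\sum_{j\in\mathbb Z}e^{-\theta|j|/2}\Big)^2\le(5/\theta)^2 .$$
Fix a tour $y$ and reveal the cities in its order. Markov's inequality gives
$$\mathbb P(C(y)\le v)\le e^{\theta v}\Big(\frac5{\theta n}\Big)^{2(n-1)}\le(14n^{-\kappa})^{2(n-1)}.$$

We may assume $d\le\Lambda$. A single chain succeeds with probability at least $1/(2K)$, averaged over the instance. Theorem 5.2 with $\varepsilon=1/(4K)$ gives a randomized program with $N\le\Lambda^6$ and average success probability at least $1/(4KM)$.

Over all instances, a deterministic program uses at most $1+MN^{d+2}$ distinct tours. A union bound therefore gives
$$\frac1{4KM}\le2MN^{d+2}(14n^{-\kappa})^{2(n-1)}.$$
For large $n$, it follows that $(6d+15)\log\Lambda\ge\kappa n\log n$. Since $n\log n/\log\Lambda\ge\log n\to\infty$, this proves the claim. ∎

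### C.4. Proof of Proposition 6.4

Write $p(y)=\int p(z)p(y\mid z)\,\mathrm dz$, and recall that $|\mathsf Y|=(n-1)!/2$.

**The temperature is low.** Choose a tour with $p(y)\le1/|\mathsf Y|$. Give its edges weight $0$ and all other edges weight $1$. This tour is the unique optimum, and its stationary mass is at most $e^{\lambda n}/|\mathsf Y|$. Hence $e^{\lambda n}\ge|\mathsf Y|/2$.

**A family of traps.** Now choose a tour $y$ with $p(y)\ge1/|\mathsf Y|$. Cut it into $k$ consecutive blocks, each consisting of an entry, a middle city and an exit. Let $\gamma$ be the $k$-cycle giving the order of the blocks.

Each $k$-cycle $\gamma'$ defines a tour $y'$, by joining the exit of block $i$ to the entry of block $\gamma'(i)$. Keep those $\gamma'$ for which $\gamma^{-1}\gamma'$ is also a $k$-cycle. For odd $k$, a $k$-cycle has exactly $2(k-1)!/(k+1)$ factorizations into two $k$-cycles (Boccara, 1980). This is therefore the number of tours kept.

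For each of them, the graph $y\cup y'$ contains no third tour. Indeed, a tour in this graph uses both edges at every middle city, together with a perfect matching of exits to entries. The available exit–entry edges form a single cycle of length $2k$, which has only two perfect matchings.

**A trap with a rare exit.** Under $\pi_C$, the law of $Z$ given $Y=y$ does not depend on $C$. Neither does the law of the next proposed tour. Some kept tour $y'$ is therefore proposed with probability at most $(k+1)/(2(k-1)!)$.

Give weight $1$ to one edge of $y\setminus y'$, weight $0$ to the other edges of $y\cup y'$, and weight $2n+1$ to all remaining edges. Then $C(y')=0$, $C(y)=1$, and every other tour costs at least $2n+1$.

Bound (1) by its second argument and use the symmetry of the proposal. In stationarity, given $Y=y$, the probability of moving to one of these other tours is at most $e^{-2\lambda n}/p(y)\le4/|\mathsf Y|$.

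Since $y$ is not optimal, $\pi_C(Y=y)\le1/2$. Using $\mathbf 1\{Y=y\}$ as a test function, the spectral gap is at most twice the conditional probability of leaving $y$. It is therefore at most $(k+1)/(k-1)!+8/|\mathsf Y|$. ∎

### C.5. Proof of Proposition 6.5

Let $R$ be the proposal kernel, $\alpha$ the acceptance probability and $P$ the resulting kernel. We claim that $\mu P^m\le eM^B\mu$ for all $m\le M$.

If $e^\lambda\le M$, the invariant measure $e^{\lambda(B-C)}\mu$ dominates $\mu$ and is at most $M^B\mu$. This proves the claim in that case.

Otherwise, let $V=M^{B-C}$. By reversibility of $R$, the density of $(V\mu)P$ with respect to $\mu$ at $x$ is
$$\int R(x,\mathrm dx')\Big[V(x')\alpha(x',x)+V(x)\big(1-\alpha(x,x')\big)\Big].$$
If $C(x')>C(x)$, the bracket is at most $(1+1/M)V(x)$. If $C(x')=C(x)-i$ with $i\ge0$, it equals $V(x)(Me^{-\lambda})^i\le V(x)$. Hence
$$\mu P^m\le(V\mu)P^m\le(1+1/M)^mV\mu\le eM^B\mu ,$$
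which proves the claim.

Since $R$ preserves $\mu$, the law of each proposal is also at most $eM^B\mu$. A union bound over the initial state and the $M$ proposals completes the proof. ∎
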